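# Tape-Free, Linear-Time, Constant-Memory Reverse-mode Differentiation of Fixed-Dimension Loops

Claude

*Autonomous unpublished manuscript*

## Abstract

Reverse-mode differentiation of an $n$-step loop normally stores a tape of length $n$. Checkpointing shortens the tape, but takes superlinear time when memory is constant. Running the computation or its adjoint in the opposite direction avoids both costs, but requires invertibility. We show that invertibility is unnecessary. In exact real arithmetic with zero tests, the gradient of every loop that carries $d$ real variables is computed by a purely functional program that evaluates each step at most $d+1$ times. Its working memory, excluding input and output, does not depend on $n$.

The number $d+1$ is optimal for fixed $d$: some loop forces every deterministic algorithm with memory $o(n^{1/d})$ and write-once output to make $(d+1-o(1))n$ reads. The upper bound also survives rounding. If products of consecutive Jacobians have a known norm bound $K$, then for fixed $d$ we obtain the adjoints within $\varepsilon$ using $d+1$ evaluations per step, a constant number of stored steps, and $O(\log(nK/\varepsilon))$ extra bits of precision. Finally, in exact arithmetic, every program with running time $T$ and space $S$ has its reverse-mode gradient computed in time $O(S^2T)$ and space $O(S^2)$, or in time $O(S^4T)$ and space $O(S)$.

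## 1 Introduction

A fold over an array needs only enough memory for its accumulator. Its gradient, as produced by reverse-mode automatic differentiation (AD), needs memory proportional to the length of the array. Huot and Shaikhha [12] make this cost visible in a purely functional setting. Their derivatives of `reduce` and `foldl` record the accumulators with a left scan and multiply the local derivatives with a right scan. The references of imperative AD are gone, but the tape remains, in the form of these arrays.

There are two standard remedies. Checkpointing [5] applies to every loop, but with a fixed number $c$ of checkpoints the best schedule takes $\Theta(n^{1+1/c})$ steps [6, 8]. Inversion [4, 14, 23] takes linear time and constant memory, but the steps or their Jacobians must be invertible. Overwriting a variable or multiplying by zero can be enough to violate this condition.

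In this paper we obtain linear time and constant memory for every loop of fixed dimension, with no assumption of invertibility or associativity. We also determine exactly how many sweeps over the input this takes.

| Method | Assumption | Working memory | Evaluations per step |
|---|---|---|---|
| Tape or scans [12, 21] | none | $\Theta(n)$ | $O(1)$ |
| $r$-level checkpointing [6] | none | $\Theta(n^{1/r})$ | $r$ |
| Logarithmic checkpointing [5] | none | $\Theta(\log n)$ | $\Theta(\log n)$ |
| Jacobian inversion [14, 23] | full-rank Jacobians | $O(1)$ | $O(1)$ |
| This paper, exact arithmetic | exact zero tests | $O(1)$ | $d+1$ |
| This paper, error $\varepsilon$ | Jacobian products bounded by $K$ | $O(1)$, with $O(\log(nK/\varepsilon))$ extra bits per number | $d+1$ |

*Table 1. Differentiating a loop of length $n$ and fixed dimension $d$. Memory counts stored numbers.*

### 1.1 Examples

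**Example 1.1 (Product of an array).** Consider `reduce * 1 a`. Let $h_t=a_1\cdots a_t$ and $\lambda_t=a_{t+1}\cdots a_n$. The $t$-th gradient entry is $h_{t-1}\lambda_t$.

Moving from left to right, we get $\lambda_t=\lambda_{t-1}/a_t$ whenever $a_t\neq0$. At the start, and whenever $a_t=0$, we compute $\lambda_t$ by multiplying ahead until we meet another zero or the end of the array. These excursions do not overlap, so each entry is read twice.

**Example 1.2 (A loop that is singular everywhere).** Consider the step
$$(u,v)\mapsto(\sin(u+va_t),\ a_t),\qquad\text{with Jacobian}\qquad\begin{pmatrix}c_t&c_ta_t\\0&0\end{pmatrix},\quad c_t=\cos(u+va_t).$$
No Jacobian is invertible. If all $c_t$ are nonzero, no product of them vanishes either, so neither case of Example 1.1 applies.

The adjoint $\lambda_t=(\lambda_t^1,\lambda_t^2)$ can still be recovered. The past gives $\lambda_t^1=\lambda_{t-1}^1/c_t$, and one step of the future gives $\lambda_t^2=a_{t+1}\lambda_t^1$. In a general loop, the distance we must look ahead is unbounded and depends on the data. We show that its average is at most $d$.

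### 1.2 Contributions

- We give a purely functional, tape-free gradient transformation for loops of dimension $d$ (Section 3). In exact arithmetic it evaluates each step at most $d+1$ times (Theorem 4.1) and is correct at every input (Theorem 5.2).
- We prove that $d+1$ is optimal for deterministic algorithms with write-once output, both on real registers and on bits (Theorem 4.2). For fixed $d$ and $O(n^\theta)$ real registers, the optimal number of sweeps is $\min(\lceil1/\theta\rceil,d+1)$ (Corollary 4.4).
- We give a finite-precision algorithm with the same bound $d+1$ (Theorem 5.5). It needs an upper bound on the norms of Jacobian products, but no lower bound on their singular values.
- We extend the exact algorithm to programs with arbitrary control flow (Theorem 6.1). In particular, memory can be kept within a universal constant factor of the original program, with a slowdown that depends on its space but not on its running time.

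## 2 Reverse-mode differentiation of loops

### 2.1 Rudiments

A *loop of dimension $d$* starts from a constant $h_0\in\mathbb R^d$, reads inputs $a_1,\dots,a_n\in\mathbb R^q$, and computes
$$h_t=\varphi_t(h_{t-1},a_t),\qquad F(a)=\psi(h_n)\in\mathbb R,$$
where the $\varphi_t$ and $\psi$ are smooth. Let $J_t$ and $G_t$ be the Jacobians of $\varphi_t$ in its first and second arguments, evaluated along the run. Put
$$P(r,s)=J_sJ_{s-1}\cdots J_{r+1},\qquad P(r,r)=I.$$
Adjoints are row vectors, defined by $\lambda_n=D\psi(h_n)$ and $\lambda_{t-1}=\lambda_tJ_t$. The chain rule gives
$$\lambda_r=\lambda_sP(r,s)\quad(r\le s),\qquad g_t:=\frac{\partial F}{\partial a_t}=\lambda_tG_t.\tag{1}$$

### 2.2 Obstacles to removing the tape

The states are generated forwards and the adjoints backwards. To avoid storing either sequence, we generate the adjoints forwards too. This raises three issues.

**Issue 1.** If $J_t$ is singular, the equation $\lambda_{t-1}=\lambda_tJ_t$ does not determine $\lambda_t$.

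**Issue 2.** The missing information can lie far in the future. Running to the end of the loop each time it is needed takes quadratic time.

**Issue 3.** Inverting a contracting loop amplifies rounding errors exponentially, even if every Jacobian is invertible.

### 2.3 Insights for tape-free differentiation

**Insight 1.** For every $s\ge t$, the adjoint $\lambda_t$ lies in the row space of $P(t,s)$. We only need to invert $J_t$ on that subspace. This is possible as soon as $P(t,s)$ and $P(t-1,s)$ have the same rank.

**Insight 2.** For fixed $s$, the rank of $P(t,s)$ is nondecreasing in $t$. It increases at most $d$ times, so at most $d$ excursions continue past $s$.

**Insight 3.** On a stretch where the numerical rank is stable, adjoints can all be recovered from the adjoint at the start of the stretch, instead of from one another. Such stretches nest to depth $d+1$. Errors are therefore amplified at most $d+1$ times, whatever the length of the loop.

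## 3 Simple tape-free differentiation

### 3.1 Source language

We use the scalar terms of [12], together with an indexed fold.

```
e    ::= x | c | let x = e in e | <e,e> | π1 e | π2 e
       | op1 e | e op2 e | if b then e else e
prog ::= let h = foldl (t,h,x. e1) h0 a in e2
```

The accumulator is a tuple of $d$ reals, and each array element is a tuple of $q$ reals. Primitive operations are smooth and come with their partial derivatives. A test `b` is a computable predicate of the integers $t$ and $n$. Thus `e1` denotes $\varphi_t$, `e2` denotes $\psi$, and a program denotes a smooth function $F$. Tests on real values are treated in Section 6.1.

### 3.2 Target language

The target language adds division, a zero test, tail recursion, and one array constructor. The term `unfold n (s. e) s0` evaluates `e` a total of $n$ times. Each evaluation maps the current state to an output element and a new state. It has no access to earlier output elements.

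Matrices are tuples of fixed size. Gaussian elimination defines `rank(X)` and `solve(X,μ)`. The latter returns some $\nu$ with $\nu X=\mu$ whenever one exists. Both use $O(d^3)$ operations.

A *cursor* is a pair $x_t=(t,h_t)$. Forward-mode AD [13] on the loop-free terms `e1` and `e2` gives two functions,
$$\mathtt{visit}(x_{t-1})=\langle x_t,J_t,G_t\rangle,\qquad\mathtt{seed}(x_n)=\lambda_n.$$
A call of the first is a *visit to step $t$*. It reads $a_t$ once.

### 3.3 Macro for the tape-free transformation

```
look(x, B, J, μ) =
  if x is at position n then seed(x)·B
  else if rank(B·J) = rank(B) then solve(B·J, μ)·B
  else let x', J', _ = visit(x) in look(x', J'·B, J, μ)

grad =
  unfold n
    (<x, μ>. let x', J, G = visit(x) in
             let λ = look(x', I, J, μ) in
             <λ·G, <x', λ>>)
    <x0, look(x0, I, 0, 0)>
```

*Figure 1. The tape-free gradient.*

We call the evaluation of `look` that starts at $x_t$ *excursion $t$*. It is convenient to set $J_0=0$, $\lambda_{-1}=0$ and $P(-1,s)=0$. Then for every $0\le t\le n$, when excursion $t$ is at position $s$, its arguments satisfy
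$$B=P(t,s),\qquad BJ=P(t-1,s).\tag{2}$$

## 4 Complexity analysis

### 4.1 Cost model

We count visits and working memory. The input is read-only, the output is write-only, and neither counts as working memory.

For lower bounds we allow more general algorithms. They may depend on $n$ and may read the input in any order. They write each $g_t$ once, in any order. They are deterministic and halt on each admissible input. Only reads are charged. We consider two kinds.

- A *real machine* has $M$ real registers and unlimited discrete memory. It can read an input into a register, output a register, and branch on the sign ($-$, $0$ or $+$) of a register. It can also assign to a register any $C^1$ function of the registers, defined on an open set containing their current values.
- A *bit machine* with $M$ bits has at most $2^M$ configurations, including its control state, and reads inputs from a finite set.

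For scalar inputs, Figure 1 is a real machine with $O(d^2)$ registers.

### 4.2 Upper bound

**Theorem 4.1.** *In exact arithmetic, the program of Figure 1 visits each step at most*
$$\min\bigl(d+1,\ d+2-\operatorname{rank}P(0,n)\bigr)$$
*times. Apart from the visits, it performs $O((d^4+dq)n)$ operations. It stores two cursors, $O(d^2+dq)$ further reals, and the workspace of one visit.*

*Proof.* Fix a step $u$. The main loop visits it once. By (2), excursion $t$ can visit it only if $t<u$ and
$$\operatorname{rank}P(t-1,u-1)<\operatorname{rank}P(t,u-1).$$
Put $\rho_t=\operatorname{rank}P(t,u-1)$. Since $P(t-1,u-1)=P(t,u-1)J_t$, we have
$$0=\rho_{-1}\le\rho_0\le\dots\le\rho_{u-1}=d.$$
At most $d$ of these inequalities are strict, which gives the first bound. Among those with $t\ge1$, at most $d-\rho_0\le d-\operatorname{rank}P(0,n)$ are strict, which gives the second.

The body of `look` is entered at most $dn+n+1$ times, each at a cost of $O(d^3)$ operations. Its recursive call is a tail call, so the memory bound follows from the code. ∎

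With invertible Jacobians the algorithm makes two sweeps. Each dimension lost by the total Jacobian costs at most one more.

### 4.3 Lower bound

**Theorem 4.2.** *Fix $p\ge1$ and let $M=o(n^{1/p})$. There are polynomial loops of dimension $p$, with scalar inputs, having the following properties.*

1. *Every real machine with $M$ registers that computes the gradient of the first loop on all positive inputs makes at least $(p+1-o(1))n$ reads on some input.*
2. *The same bound holds for every bit machine with $M$ bits that computes each gradient entry of the second loop on $\{\pm1\}^n$ with error less than $1/2$. On these inputs, all entries of $P(r,s)$, $G_t$ and $\lambda_n$ are integers bounded in terms of $p$ alone.*

Both loops are nests of $p$ maps and reductions. Let $m=\lfloor n^{1/p}\rfloor$ and $N=m^p=(1-o(1))n$. Take the complete $m$-ary tree of height $p$, with leaves $1,\dots,N$. Given an operation $\odot\in\{+,\times\}$ and polynomials $f_0,\dots,f_p$, define
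$$z_i=a_i\ \text{ at a leaf},\qquad z_v=\bigodot_{c\text{ child of }v}f_{j-1}(z_c)\ \text{ at height }j\ge1,\qquad F=f_p(z_{\mathrm{root}}).$$

This is a loop with accumulators $h^1,\dots,h^p$, all starting at the unit of $\odot$. Step $t\le N$ replaces $h^1$ by $h^1\odot f_0(a_t)$. Then, for $j=1,\dots,p-1$ in order, if $m^j$ divides $t$, it replaces $h^{j+1}$ by $h^{j+1}\odot f_j(h^j)$ and resets $h^j$. Later steps do nothing, and $\psi(h)=f_p(h^p)$.

Given a run of a machine, let $\tau(v)$ be the first time it outputs the gradient entry of a leaf below $v$. A leaf counts as lying below itself. Call a child $c$ of $v$ *stale* if some leaf below $c$ is not read strictly between $\tau(v)$ and $\tau(c)$.

**Lemma 4.3.** *Suppose that every leaf is read before $\tau(\mathrm{root})$, and that no node has more than $k$ stale children. Then the run makes at least $(p+1-pk/m)N$ reads.*

*Proof.* Let $v_0,\dots,v_p$ be the path from the root to a leaf. We have $\tau(v_0)\le\dots\le\tau(v_p)$. The leaf is read before $\tau(v_0)$, and again in each interval $(\tau(v_{j-1}),\tau(v_j))$ for which $v_j$ is not stale. These intervals are disjoint. At each depth, stale nodes cover at most a fraction $k/m$ of the leaves. Summing over the leaves proves the bound. ∎

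*Proof of Theorem 4.2(1).* Take $\odot=+$ and $f_j(z)=z^2$.

The machine has countably many finite execution paths. The inputs that follow a given path form the intersection of an open set and a closed set. By Baire's theorem, one of these sets is dense in a ball of the positive orthant, and hence contains a nonempty open set. Fix an input in this open set. Near it, the order of reads and writes is constant, and all register contents are $C^1$ functions of the input.

For a leaf $o$ we have $g_o=\prod_w2z_w$, where $w$ ranges over the ancestors of $o$, including $o$ itself. Hence, for any leaf $u$,
$$\frac{\partial\log g_o}{\partial a_u}=\sum_{w\text{ common ancestor of }o\text{ and }u}\frac{\partial\log z_w}{\partial a_u}.\tag{3}$$
Every term is positive. In particular, $g_o$ depends on every leaf, so all leaves are read before $\tau(\mathrm{root})$.

Let $c_1,\dots,c_k$ be the stale children of a node $v$, in increasing order of $\tau$. Let $o_i$ be the leaf output at time $\tau(c_i)$. Let $u_i$ be a leaf below $c_i$ that is not read between $\tau(v)$ and $\tau(c_i)$. By (3),
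$$\frac{\partial\log g_{o_i}}{\partial a_{u_j}}=b_j+\begin{cases}e_i&i=j,\\0&i\ne j,\end{cases}\qquad e_i>0,$$
where $b_j$ collects the terms of $v$ and its ancestors.

Let $R\in\mathbb R^M$ be the register contents at time $\tau(v)$. The output $g_{o_i}$ is a $C^1$ function of $R$ and of the inputs read between $\tau(v)$ and $\tau(c_i)$. For $j\ge i$, these inputs do not include $a_{u_j}$. The chain rule therefore gives a row vector $y_i\in\mathbb R^M$ such that
$$\frac{\partial\log g_{o_i}}{\partial a_{u_j}}=y_i\frac{\partial R}{\partial a_{u_j}}\qquad\text{for all }j\ge i.$$

The $k\times k$ matrix with entries $y_i\,\partial R/\partial a_{u_j}-b_j$ has rank at most $M+1$. It is also lower triangular, with nonzero diagonal entries $e_i$. Thus $k\le M+1$, and Lemma 4.3 applies. ∎

*Proof of Theorem 4.2(2).* Take $\odot=\times$, distinct primes $\pi_0,\dots,\pi_p$, and
$$f_j(z)=z+\tfrac14(\pi_j-1)(z^2-1)(z-1).$$
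Then $f_j(\pm1)=\pm1$, $f_j'(1)=1$ and $f_j'(-1)=\pi_j$.

On inputs in $\{\pm1\}^n$, the value $z_v$ is the product of the inputs below $v$. Each accumulator influences later ones along a single path of the tree. So every nonzero entry of $P(r,s)$, $G_t$ and $\lambda_n$ is, up to sign, a product of distinct primes $\pi_j$.

Moreover, $\pi_j$ divides the integer $g_o$ exactly when the ancestor of $o$ at height $j$ has value $-1$. An output with error less than $1/2$ therefore announces the value of every ancestor of $o$. In particular, all leaves are read before $\tau(\mathrm{root})$, since flipping an unread leaf would change $z_{\mathrm{root}}$.

Fix a configuration $C$ and an internal node $v$. Start the machine in $C$ on a uniformly random input. Say that it *guesses* a child $c$ of $v$ if it writes its first output below $c$ while some leaf below $c$ is still unread in this run. The guess is *right* if it announces the true $z_c$.

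At the moment of a guess, condition on all values read so far and on the values of the children guessed earlier. Flipping an unread leaf below $c$ preserves this event and negates $z_c$. The guess is thus right with probability at most $1/2$. Hence the probability that there are at least $k$ guesses, and that the first $k$ are right, is at most $2^{-k}$.

Take $k=M+\lceil\log_2n\rceil$. There are fewer than $2^Mn$ pairs $(C,v)$, so some input avoids this event for all of them. Consider the actual run on that input. For each $v$, let $C$ be its configuration just before the write at time $\tau(v)$. The children guessed from $C$ are exactly the stale children of $v$, and all these guesses are right. So $v$ has fewer than $k$ stale children, and Lemma 4.3 applies. ∎

**Corollary 4.4.** *Fix $d\ge1$ and $0\le\theta\le1$, and read $1/0$ as $\infty$. On real machines with $O(n^\theta)$ registers, the optimal worst-case number of reads for differentiating loops of dimension $d$ with scalar inputs is*
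$$\bigl(\min(\lceil1/\theta\rceil,\ d+1)+o(1)\bigr)\,n.$$

*Proof.* Let $r=\lceil1/\theta\rceil$. Theorem 4.1 gives the upper bound $d+1$. For finite $r$, the upper bound $r$ is multilevel checkpointing. One sweep stores the cursors at the starts of $\lceil n^{1/r}\rceil$ segments. The segments are then treated from last to first using $r-1$ levels, and the last level keeps a tape.

For the lower bound, put $p=\min(r-1,d)$. If $p\ge1$, then $\theta<1/p$, and we apply Theorem 4.2(1) after padding the state to dimension $d$. If $p=0$, the function $\sum_ta_t^2$ already requires $n$ reads. ∎

Thus, for fixed $d$, increasing the memory from a constant to any $o(n^{1/d})$ does not save a single sweep in the worst case.

## 5 Correctness

### 5.1 Exact arithmetic

**Lemma 5.1 (Cancellation).** *If $\operatorname{rank}(BJ)=\operatorname{rank}B$ and $\nu BJ=\nu'BJ$, then $\nu B=\nu'B$.*

*Proof.* The left kernel of $B$ is contained in that of $BJ$. They have the same dimension, so they are equal. ∎

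**Theorem 5.2.** *In exact arithmetic, Figure 1 returns $\nabla F(a)$ for every source program and every input $a$.*

*Proof.* We show by induction that excursion $t$ returns $\lambda_t$. Its argument $\mu$ equals $\lambda_{t-1}$, by convention for $t=0$ and by induction otherwise.

Suppose that it stops at position $s$. If $s=n$, it returns $\lambda_nP(t,n)=\lambda_t$. Otherwise, (1) and (2) give $\lambda_sBJ=\lambda_{t-1}$. The system passed to `solve` is therefore consistent. By Lemma 5.1, the solution $\nu$ satisfies $\nu B=\lambda_sB=\lambda_t$.

The $t$-th output is $\lambda_tG_t$, which is $g_t$ by (1). ∎

### 5.2 An algorithm for finite precision

Exact ranks are not meaningful after rounding, so we now give a second algorithm.

Let `visit` and `seed` be any deterministic procedures on finite cursors, returning $J_t$, $G_t$ and $\lambda_n$ with $b$-bit fixed-point entries. We take these matrices as the data and define $\lambda_t$ by (1). Our reference is thus taped reverse mode on the same forward run, with an error-free backward sweep.

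Vector norms are Euclidean and matrix norms are spectral. We assume that $\|\lambda_n\|\le1$, and that we are given $0<\varepsilon<1$ and $K\ge1$ with
$$\|P(r,s)\|\le K\qquad(0\le r\le s\le n).\tag{4}$$
In particular, $\|J_t\|\le K$ and $\|\lambda_t\|\le K$. Singular values are written $\sigma_1\ge\dots\ge\sigma_d$, and we put $\sigma_{d+1}=0$.

**Parameters.** Let $\delta$ be the largest power of two not exceeding $\min(\varepsilon,(2K)^{-2d-6})$. Put
$$L=8d+6,\qquad\eta_k=\delta^{2(d-k)+3}\quad(0\le k\le d+1).$$
The operation $\operatorname{round}$ rounds a vector or matrix to fixed point, with error at most $\eta_0/(nK)$ in norm.

Products are computed by $\hat P(r,r)=I$ and $\hat P(r,s)=\operatorname{round}(J_s\hat P(r,s-1))$. If $E_j$ is the error made at step $j$, then $\hat P(r,s)-P(r,s)=\sum_{j=r+1}^sP(j,s)E_j$. Hence
$$\|\hat P(r,s)-P(r,s)\|\le\eta_0.\tag{5}$$

**The procedure.** A call $\mathtt{sweep}(k,r,s,x_r,\alpha,\beta)$ outputs the gradient entries for $r<t\le s$. We call $k$ its *level*. The vectors $\alpha$ and $\beta$ estimate $\lambda_r$ and $\lambda_s$. The call interleaves three activities.

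1. *Cutting.* It moves one cursor from $r$ to $s$, marking points $r=t_0<t_1<\dots<t_m=s$. Here $t_j$ is the first $t>t_{j-1}$ such that $\sigma_{k+1}(\hat P(t_{j-1},t))<\delta$ or $t=s$.

2. *Estimating.* It computes estimates $\omega_j$ of $\lambda_{t_j}$ for $j=0,\dots,m$, in order.
   - If $j+L<m$, this happens when the cursor reaches $t_{j+L}$. We set $\omega_j=\operatorname{round}(\nu\hat P(t_j,t_{j+L}))$, where $\nu$ minimizes
   $$\|\nu\hat P(r,t_{j+L})-\alpha\|^2+\eta_k^2\|\nu\|^2.\tag{6}$$
   - Otherwise it happens when the cursor reaches $s$, and $\omega_j=\operatorname{round}(\beta\hat P(t_j,s))$.

3. *Descending.* As soon as $\omega_j$ is known for some $j\ge1$, the cursor pauses. If $t_j-1>t_{j-1}$, we call
$$\mathtt{sweep}\bigl(k+1,\ t_{j-1},\ t_j-1,\ x_{t_{j-1}},\ \omega_{j-1},\ \operatorname{round}(\omega_jJ_{t_j})\bigr).$$
We then output $\omega_jG_{t_j}$.

The initial call is $\mathtt{sweep}(0,0,n,x_0,0,\lambda_n)$. Its last argument is first used when its cursor reaches $n$, and is obtained from `seed` at that point. At level $d$ every step is a cut, so there are no calls at level $d+1$.

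### 5.3 Correctness theorem

We use three standard inequalities [11, §3.3]. With $V_k(X)=\sigma_1(X)\cdots\sigma_k(X)$ and $V_0=1$, they are
$$|\sigma_k(X)-\sigma_k(Y)|\le\|X-Y\|,\qquad\sigma_k(XYZ)\le\|X\|\,\sigma_k(Y)\,\|Z\|,\qquad V_k(XY)\le V_k(X)V_k(Y).$$

**Lemma 5.3 (Approximate cancellation).** *Let $\|B\|,\|C\|\le K$ and $1\le k\le d$. Suppose that $\sigma_k(BC)\ge c>0$ and $\sigma_{k+1}(B)\le\gamma\le c/(2K)$. Then every row vector $w$ satisfies*
$$\|wB\|\le\frac{2K}{c}\bigl(\|wBC\|+\gamma K\|w\|\bigr)+\gamma\|w\|.$$

*Proof.* Let $\Pi$ be the orthogonal projection onto the first $k$ left singular vectors of $B$. Then $\|B-\Pi B\|\le\gamma$, so $\sigma_k(\Pi BC)\ge c-\gamma K\ge c/2$. The map $w\mapsto w\Pi BC$ factors through the $k$-dimensional range of $\Pi$. Therefore
$$\tfrac c2\|w\Pi\|\le\|w\Pi BC\|\le\|wBC\|+\gamma K\|w\|.$$
Combine this with $\|wB\|\le K\|w\Pi\|+\gamma\|w\|$. ∎

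A call at level $k\ge1$ is *valid* if
$$\sigma_k(P(r,s))\ge\delta/2,\qquad\|\alpha-\lambda_r\|\le\eta_k,\qquad\|\beta-\lambda_s\|\le\eta_k.$$
The initial call is valid by convention.

**Lemma 5.4.** *In a valid call at level $k$, every estimate satisfies $\|\omega_j-\lambda_{t_j}\|\le\eta_{k+1}$, and every recursive call is valid.*

*Proof.* Write $\eta=\eta_k$, so that $\eta_0\le\eta\le1$. We first prove
$$\|\omega_j-\lambda_{t_j}\|\le52K^4\eta/\delta.\tag{7}$$

If $j+L\ge m$, then by (5) the error is at most $\eta(K+\eta_0)+K\eta_0+\eta_0\le4K\eta$.

Now let $j+L<m$. Put $B=P(t_j,t_{j+L})$ and $\mu=\lambda_{t_{j+L}}$, so that $\lambda_{t_j}=\mu B$. We claim that
$$\sigma_{k+1}(B)\le\eta_0.\tag{8}$$

This is trivial for $k=d$, so let $k<d$. The matrix $B$ is a product of $L$ factors $P(t_{i-1},t_i)$ with $t_i<s$. By the cutting rule and (5), each factor has $\sigma_{k+1}\le2\delta$, and hence $V_{k+1}\le2K^k\delta\le\delta^{1/2}$. Thus $V_{k+1}(B)\le\delta^{L/2}$.

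If $k\ge1$, the factorization $P(r,s)=P(t_{j+L},s)\,B\,P(r,t_j)$ and validity give $\sigma_k(B)\ge\delta/(2K^2)\ge\delta^2$. So $V_k(B)\ge\delta^{2d}$, and this also holds for $k=0$. Dividing gives $\sigma_{k+1}(B)\le\delta^{L/2-2d}=\eta_0$, which is (8).

If $k=0$, then $\alpha=0$, so $\omega_j=0$. The error is $\|\mu B\|\le K\eta_0$.

If $k\ge1$, put $Q=P(r,t_{j+L})=B\,P(r,t_j)$, and let $\hat Q$ be its computed value. Validity gives $\sigma_k(Q)\ge\delta/(2K)$. Since $\mu Q=\lambda_r$, we have $\|\mu\hat Q-\alpha\|\le2K\eta$. The objective (6) is therefore at most $5K^2\eta^2$ at $\mu$. It follows that its minimizer satisfies
$$\|\nu\|\le3K,\qquad\|\nu\hat Q-\alpha\|\le3K\eta.$$
For $w=\nu-\mu$ we obtain $\|w\|\le4K$ and
$$\|wQ\|\le\|\nu(Q-\hat Q)\|+\|\nu\hat Q-\alpha\|+\|\alpha-\lambda_r\|\le7K\eta.$$

Apply Lemma 5.3 with $C=P(r,t_j)$, $c=\delta/(2K)$ and $\gamma=\eta_0$. Its hypotheses hold by (8) and because $\eta_0\le\delta/(4K^2)$. We get
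$$\|wB\|\le\frac{4K^2}{\delta}(7K\eta+4K^2\eta)+4K\eta\le48K^4\eta/\delta.$$
Using the computed value of $B$ and rounding the result add at most $3K\eta_0+\eta_0$. This proves (7).

By (7), the vector $\operatorname{round}(\omega_jJ_{t_j})$ is within $53K^5\eta/\delta$ of $\lambda_{t_j-1}$. Since $53K^5\le1/\delta$, both this error and (7) are at most $\eta/\delta^2=\eta_{k+1}$.

Finally, a recursive call is made only if $t_j-1>t_{j-1}$, in which case the cursor passed $t_j-1$ without cutting. By (5),
$$\sigma_{k+1}(P(t_{j-1},t_j-1))\ge\delta-\eta_0\ge\delta/2.$$
So that call is valid. ∎

**Theorem 5.5.** *Assume (4) and $\|\lambda_n\|\le1$. The algorithm outputs $\hat\lambda_tG_t$ for $t=1,\dots,n$ in order, where $\|\hat\lambda_t-\lambda_t\|\le\varepsilon$. It visits each step at most $d+1$ times. It stores the results of $O(d^2)$ visits, and $O(d^4)$ numbers of*
$$W=O\bigl(d^2\log(2K)+d\log(1/\varepsilon)+\log n\bigr)$$
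*bits. Apart from the visits, it uses $n\cdot\mathrm{poly}(d,q,W,b)$ bit operations and $\mathrm{poly}(d,q)\cdot(W+b)$ bits of scratch space.*

*Proof.* By Lemma 5.4 and induction, all calls are valid. Every estimate therefore has error at most $\eta_{d+1}=\delta\le\varepsilon$. By induction on the recursion, each call outputs the entries of its interval once and in order.

Calls at the same level have disjoint intervals, and each call visits every step of its interval once. There are $d+1$ levels.

A call needs only its last $L+2$ cut points. For each one it keeps the cursor, the matrices $J$ and $G$, and the running product that starts there. It also keeps $\hat P(r,\cdot)$ and a constant number of vectors. At most $d+1$ calls are active at once. The stored products and estimates have norm $O(K)$ and are rounded to within $\eta_0/(nK)$, which gives the stated $W$.

The remaining computations are done exactly over the rationals. The minimizer of (6) is $\alpha\hat Q^{\mathsf T}(\hat Q\hat Q^{\mathsf T}+\eta_k^2I)^{-1}$. The condition $\sigma_{k+1}(X)\ge\delta$ says that $X^{\mathsf T}X-\delta^2I$ has at least $k+1$ nonnegative eigenvalues. Descartes' rule of signs decides this from the characteristic polynomial, all of whose roots are real. Both computations fit within the stated bounds. ∎

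On the loop of Theorem 4.2(2), a fixed rescaling of the result gives $\|\lambda_n\|\le1$, and $K$, $b$ and $\varepsilon$ can be taken constant. The algorithm is then a bit machine with $O(\log n)$ bits. Hence the number $d+1$ in Theorem 5.5 is optimal as well.

## 6 Beyond the source language

### 6.1 Arbitrary control flow

Consider a program whose working memory consists of $S$ registers, each holding a real or an integer. It has a read-only input array. An instruction can load an input at a computed index, assign a constant or a copy, apply a unary or binary primitive, or jump on a comparison. Indirect addressing among the registers is allowed, and every instruction has unit cost. This covers nested folds, while loops, and recursion whose stack fits in the registers.

Fix a run of $T\ge S$ instructions with a real result. Keep the executed instructions and addresses fixed, and treat each loaded value as a separate variable. The *contribution* of a load is the derivative of the result with respect to that variable.

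Summing contributions by input index gives the gradient that ordinary reverse mode returns. It is the true gradient whenever the instructions and integer values of the run are locally constant in the input. We emit the contributions as a stream of index–value pairs, and do not count the array in which they are summed.

**Theorem 6.1.** *In exact arithmetic with division and zero tests, all contributions can be computed*

1. *in time $O(S^2T)$ and space $O(S^2)$, or*
2. *in time $O(S^4T)$ and space $O(S)$.*

*The constants depend only on the set of primitives.*

*Proof.* Group consecutive instructions into steps, and let a cursor be a copy of the machine state. This gives a sequence of Jacobians of dimension $d\le S$. The proofs of Theorems 4.1 and 5.2 use only equation (1) and the fact that a cursor replays the same steps, so they apply. Once $\lambda_t$ is known, we replay step $t$ from its starting cursor with a local tape, and emit its contributions by ordinary reverse mode.

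(1) If $T\le S^2$, keep a tape. Otherwise use steps of $S^2$ instructions, so that $n\le2T/S^2$. An instruction changes at most one row of the accumulated Jacobian, in time $O(S)$. A visit and its accompanying linear algebra thus cost $O(S^3)$. There are at most $(S+1)n$ visits, for a total of $O(S^2T)$. The matrices and the local tape occupy $O(S^2)$ registers.

(2) Use steps of $S$ instructions, so that $n\le2T/S$, and store no matrix. Consider a window of $\ell$ steps after $t$, and let $X$ be $P(t,t+\ell)$ or $P(t-1,t+\ell)$. Forward mode from a saved cursor computes $Xv$ in time $O(S(\ell+1))$. A product $wX$ is obtained one coordinate at a time from at most $S$ such runs. So $H=XX^{\mathsf T}$ can be applied to a vector in time $O(S^2(\ell+1))$ and space $O(S)$.

In exact arithmetic, the conjugate gradient method solves a positive definite system of dimension at most $S$ in at most $S$ iterations, keeping $O(1)$ vectors [9]. Started at zero on $Hy=z$, with $z$ in the range of $H$, it stays in that range, where $H$ is positive definite. It therefore returns $H^+z$, where $H^+$ is the pseudoinverse. We can now implement
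$$\mathtt{rank}(X)=\sum_ie_i^{\mathsf T}H^+(He_i),\qquad\mathtt{solve}(X,\mu)=(H^+X\mu^{\mathsf T})^{\mathsf T}$$
in time $O(S^4(\ell+1))$ and space $O(S)$.

The stopping test of `look` says that $P(t,s)$ and $P(t-1,s)$ have the same column space. Once this holds, it holds for all larger $s$. We may therefore try only the window lengths $0,1,2,4,\dots$, truncated at the end of the run.

If excursion $t$ of Figure 1 makes $\ell_t$ visits, its replacement costs $O(S^4(\ell_t+1))$. By Theorem 4.1, $\sum_t\ell_t\le Sn$. The total time is $O(S^5n)=O(S^4T)$. ∎

### 6.2 Exploding and vanishing gradients

The bound $K$ in (4) is exponentially large for an expanding loop. For a contracting loop, an absolute error bound says little about the early adjoints. Both cases can be handled by rescaling, provided that there is limited cancellation between a prefix of the run and its continuation.

**Corollary 6.2.** *In the setting of Section 5.2, replace (4) by the assumptions that $P(0,n)\ne0$ and that, for a known $\kappa\ge1$,*
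$$\|P(t,s)\|\,\|P(0,t)\|\le\kappa\|P(0,s)\|\qquad(0\le t\le s\le n).$$
*Then at most $d+2$ visits per step give floating-point adjoints with $\|\hat\lambda_t-\lambda_t\|\le\varepsilon\|P(t,n)\|$. For fixed $d$ and $q$, the memory is $O(1)$ cursors and $O(b+\log(n\kappa/\varepsilon))$ bits.*

*Proof.* Extend the cursor with a matrix $X_t$ and an integer $e_t$, starting from $X_0=I$ and $e_0=0$. Choose $e_t$ so that $J'_t=2^{e_{t-1}-e_t}J_t$ satisfies $1\le\|J'_tX_{t-1}\|<2$. Let $X_t$ be $J'_tX_{t-1}$, rounded with an error $E_t$ of norm at most $1/(4n\kappa)$.

Write $P'$ for products of the $J'_t$, and put $p_t=\|P'(0,t)\|$. We show by induction that $e_t$ exists and $1/2\le p_t\le4$. The hypothesis on $\kappa$ is unchanged by rescaling the Jacobians. So the induction hypothesis gives
$$\|J_tX_{t-1}-J_tP'(0,t-1)\|\le\sum_{j=1}^{t-1}\|J_tP'(j,t-1)\|\,\|E_j\|\le\tfrac12\|J_tP'(0,t-1)\|.$$
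The last norm is nonzero because $P(0,n)\ne0$. Hence $J_tX_{t-1}\ne0$, and $e_t$ exists. After rescaling, the inequality gives $p_t/2\le\|J'_tX_{t-1}\|\le3p_t/2$, which completes the induction.

It follows that $\|P'(r,s)\|\le\kappa p_s/p_r\le8\kappa$ and $\|P'(t,n)\|\ge p_n/p_t\ge1/8$. Also $1/8\le\|J'_t\|\le8\kappa$, so the entries of $J'_t$ have $O(b+\log(d\kappa))$ bits.

One preliminary sweep finds $e_n$. Apply Theorem 5.5 to the $J'_t$, with $K=8\kappa$ and error $\varepsilon/8$, and multiply the $t$-th adjoint by $2^{e_n-e_t}$. Its error is then at most $2^{e_n-e_t}\varepsilon/8\le\varepsilon\|P(t,n)\|$. ∎

## 7 Discussion and future work

**Scope.** The method is aimed at long loops with small state, such as per-thread recurrences and light paths. Its overhead grows with $d$, and Theorem 4.2 shows that this cannot be avoided when memory is independent of $n$. When $d$ is much larger than $\log n$, logarithmic checkpointing makes fewer visits. We have not implemented the algorithms, and the constants of Section 5.2 were chosen to keep the proof short.

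**Arithmetic overhead.** The number of visits is optimal, but each visit involves matrix operations. We do not know whether the factor $S^2$ in Theorem 6.1 can be reduced to $S$. Nor do we know how far the factor $S^4$ can be lowered in linear space.

**Other models.** Our algorithms are sequential. Our lower bounds do not cover randomized algorithms, or algorithms that update an output entry several times.

## 8 Related work

**Functional reverse mode.** Huot and Shaikhha [12] give pure derivatives of array combinators. Their treatment of a program as a chain of unary maps, and their scan-based derivative of a fold, are our starting point. Smeding and Vákár [21] obtain constant-factor time overhead using mutable accumulation. Both retain information for every iteration. Bruun et al. [3] avoid scans in the derivative of a reduction when its operator is invertible.

**Checkpointing.** Griewank [5] obtained logarithmic overhead in both time and memory. Grimm, Pottier and Rostaing-Schmidt [8] proved optimality results for reversal schedules, and Siskind and Pearlmutter [20] extended the technique to arbitrary programs. Those optimality results concern algorithms that reproduce the states in reverse order. They do not apply to ours, which never does so.

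**Inversion.** The closest works are path replay backpropagation, by Vicini, Speierer and Jakob [23], and Moonwalk, by Krylov, Karamzade and Fox [14]. Both recover derivative information during a forward replay by inverting Jacobians. An earlier use of this idea is the Green's function method of Sun, Chen and Lee [22]. When every Jacobian is invertible, Figure 1 reduces to the pure-forward form of Moonwalk. For layers whose Jacobians are not surjective, Moonwalk stores fragments of their adjoints. We recompute the missing information instead, and bound the total cost of doing so.

Pearlmutter and Siskind study products with inverse Jacobians [17] and affine preimages under singular chains [18]. The space bound of the latter grows with the length of the computation. Reversible architectures [4] invert the states themselves. For loops that forget information, the exact reversals of [15, 16] store the lost bits, whose number grows with $n$. To our knowledge, no previous method achieves linear time and constant memory for arbitrary loops of fixed dimension.

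**Sources of the techniques.** The excursions of Figure 1 are analogous to the construction of Hopcroft and Ullman [10], in which a two-way automaton recovers a lost state by exploring its input. The recursion of Section 5.2 is inspired by Simon's factorization forests [19], which have also been adapted to matrix monoids [1]. Our version uses singular values, is built during forward sweeps, and carries error bounds. The lower bounds adapt the information-flow method of Grigoriev [7] and the guessing argument of Borodin and Cook [2].

## 9 Conclusion

A loop of fixed dimension $d$ does not need a tape. In exact arithmetic, a pure program computes its gradient in constant working memory with $d+1$ visits per step (§3, §4.2, §5.1), and this number is optimal for deterministic algorithms with write-once output (§4.3). The same number suffices in finite precision when the Jacobian products are bounded (§5.3). For general programs in exact arithmetic, the time and space overheads of reverse mode can simultaneously be made independent of the running time (§6.1).
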